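# Voting in a Stochastic Environment: The Case of Many Allies and Rivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A society of $n$ equal groups votes on proposals generated by a neutral environment. The capital increments of the groups are independent, privately known and identically distributed. Their law is symmetric and continuous, with finite variance and an interval as its support. Each group attaches known weights of either sign to the increments of the others. We study the largest expected social gain attainable in a Bayes–Nash equilibrium of any voting procedure without money, as $n\to\infty$. Simple majority is asymptotically optimal if and only if the Euclidean length of the weight vector tends to zero for almost all groups. Full efficiency is asymptotically attainable if and only if this length tends to infinity for almost all groups. Neither criterion involves the signs of the weights. If each group is the concern of $o(n)$ others, the limiting efficiency is given by a one-dimensional variational formula, again independent of the signs.

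## 1. INTRODUCTION

A central question about voting in a stochastic environment is how the capital of a society depends on the motives of its members. Chebotarev, Loginov, Tsodikova, Lezina, and Borzenko [1] examined it for two groups that choose claim thresholds under unanimity rules. For equal groups, the threshold that maximizes a group's advantage over its rival is opposite to the one that is best for the society. Under unanimous acceptance, mutual pursuit of advantage raises the thresholds without bound. Later work optimized the majority threshold [2] and studied group structure and institutional change [3]. These works use yes/no ballots and quota rules. They leave open whether the harm done by rivalry is due to the motive or to the procedure.

The present paper optimizes over all procedures. We consider many groups linked by an arbitrary network of sympathies and antipathies, in a neutral symmetric environment. The relevant characteristic of a group turns out to be the Euclidean length of its vector of weights on the other groups. These lengths determine exactly when majority voting is asymptotically optimal and exactly when full efficiency can be approached (Theorem 1). For dispersed networks they determine the limiting efficiency itself (Theorem 2). In these statements rivalry is as useful as altruism, and pure egoism is the least useful motive.

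The model is as follows. At every step the environment proposes a vector of capital increments. Each group learns its own increment and casts a ballot. A procedure fixed in advance then accepts or rejects the proposal, possibly at random. The procedure may depend on the network and on the law of the increments. Steps are treated separately, there are no payments, and deviations are unilateral. We evaluate the best equilibrium of a procedure and do not claim that it is the only one.

For egoists with independent increments, majority-type rules cannot be improved upon (Schmitz and Tröger [4], Azrieli and Kim [5]). Known ways around this bound link many decisions [6], sell votes at a quadratic price [7], or impose penalties [8]. Grüner and Kiel [9] compare mean and median rules for a continuous decision under interdependent preferences. The closest earlier idea is that of Kattwinkel, Niemeyer, Preusser, and Winter [10], who extract information from two opposed parties through interactions between their reports. In their model the parties' preferred decisions are fixed, and with independent signals and an ex ante indifferent principal nothing is gained for an additive objective. Here the objective is additive, and the interactions serve as a price on strong votes. Our view of incentive constraints as conditions on low-degree coefficients follows [11].

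## 2. EXPECTED CAPITAL OF THE SOCIETY

Let the increments $X_1,\dots,X_n$ of the groups be independent copies of a random variable $X$. Throughout, **$X$ is symmetric about zero, has no atoms, has an interval as its support, and satisfies $MX^2=1$**. Here $M$ denotes expectation, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. Put
$$\alpha=M|X|<1,\qquad \omega=\sqrt{2/\pi},\qquad Z_w=n^{-1/2}\sum_i w(X_i),\qquad Z=n^{-1/2}\sum_i X_i .$$

Group $i$ values a rejected proposal at zero and an accepted one at
$$X_i+\sum_{j\ne i}\lambda_{ij}X_j .$$
The matrix $\Lambda=(\lambda_{ij})$ is arbitrary, with zero diagonal. In [1], with equal groups, the pursuit of advantage corresponds to $\lambda_{12}=-1$ and the service of society to $\lambda_{12}=1$. Define
$$\gamma_i=\Bigl(\sum_j\lambda_{ij}^2\Bigr)^{1/2},\qquad a_{ij}=\lambda_{ij}/\gamma_i,\qquad L_i=\sum_j a_{ij}X_j ,$$
with $a_{ij}=0$ if $\gamma_i=0$.

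A *procedure* consists of measurable sets of ballots and an acceptance probability for each profile of ballots. The *outcome* of a Bayes–Nash equilibrium is the function $F(X_1,\dots,X_n)\in[-1,1]$ such that the proposal is accepted with probability $(1+F)/2$. The expected capital increment of the society is $\sqrt n\,M(ZF)/2$. Accepting exactly the proposals with $Z>0$ would give $\sqrt n\,M|Z|/2$. The *efficiency* of the society is therefore
$$e(\Lambda)=\sup \frac{M(ZF)}{M|Z|},$$
where the supremum is over all procedures and all their equilibria.

**Theorem 1.** *Let $\Lambda_n$ be any sequence of $n\times n$ weight matrices. Simple majority with zero claim thresholds is always an equilibrium, and its efficiency tends to $\alpha$. Moreover:*

*(a) $e(\Lambda_n)\to\alpha$ if and only if, for every $\varepsilon>0$, the share of groups with $\gamma_i>\varepsilon$ tends to zero;*

*(b) $e(\Lambda_n)\to1$ if and only if, for every $\Gamma<\infty$, the share of groups with $\gamma_i<\Gamma$ tends to zero.*

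We prepare the proof with three lemmas.

**Incentives.** For a function $F$, define the *interim pair* of group $i$ by
$$q_i(y)=\sqrt n\,M(F\mid X_i=y),\qquad t_i(y)=\sqrt n\,\bigl[M(L_iF\mid X_i=y)-M(L_iF)\bigr].$$
A group with increment $x$ can vote as it would with increment $y$. Hence every outcome satisfies
$$xq_i(x)+\gamma_it_i(x)\ \ge\ xq_i(y)+\gamma_it_i(y)\quad\text{for almost all }(x,y). \tag{1}$$
Our upper bounds use only (1). Replacing $F(\mathbf x)$ by $(F(\mathbf x)-F(-\mathbf x))/2$ preserves both (1) and $M(ZF)$. We may thus assume that $F$ is odd, in which case $q_i$ is odd and $t_i$ is even.

Let $K_\gamma$ be the set of pairs $(q,t)\in L^2\times L^2$ satisfying (1) with coefficient $\gamma$, where $q$ is odd and $t$ is even and centered. It is a closed convex cone, hence weakly closed. By the standard envelope argument [12], for $\gamma>0$ it consists of the pairs with $q$ nondecreasing and
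$$t=-\frac{p_q-Mp_q}{\gamma},\qquad p_q(x)=\int_0^x y\,dq(y)=xq(x)-\int_0^xq(y)\,dy. \tag{2}$$
For $\gamma=0$, and also for $t=0$, condition (1) forces $q=c\sigma$, where $c\ge0$ and $\sigma(x)=\operatorname{sign}x$.

Let $k_\gamma=(g_\gamma,\tau_\gamma)$ be the projection of the pair $(x,0)$ onto $K_\gamma$. Thus $k_0=(\alpha\sigma,0)$, and we set $k_\infty=(x,0)$. Put $v(\gamma)=\|k_\gamma\|^2$. The properties of projections onto a cone give $\langle x,g_\gamma\rangle=v(\gamma)$ and $\|k_\infty-k_\gamma\|^2=1-v(\gamma)$. They also give, for all $k=(q,t)\in K_\gamma$,
$$\langle x,q\rangle\le\langle k_\gamma,k\rangle,\qquad 2\langle x,q\rangle-\|k\|^2\le v(\gamma)-\|k-k_\gamma\|^2. \tag{3}$$
In particular, for $\gamma>0$,
$$v(\gamma)=\max_{q\ \text{odd, nondecreasing}}\Bigl\{2M\bigl(Xq(X)\bigr)-Mq(X)^2-\gamma^{-2}\operatorname{Var}p_q(X)\Bigr\}. \tag{4}$$

Let $\eta$ be the median of $|X|$. Put $\zeta(x)=\operatorname{sign}(|x|-\eta)$ and $\beta=M(|X|\zeta(X))>0$. A *partition* will mean a finite symmetric partition of the line into intervals of positive probability (*cells*), with $0$ as a division point.

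**Lemma 1.** *(i) The map $\gamma\mapsto k_\gamma$ is continuous on $[0,\infty]$, and $v$ increases strictly from $\alpha^2$ to $1$.*

*(ii) For each $\delta>0$ there is a partition such that every $k_\gamma$, $0\le\gamma<\infty$, is within $\delta$ of a pair in $K_\gamma$ that is constant on the cells.*

**Proof.** For $\gamma>0$, step pairs are dense in $K_\gamma$. Indeed, truncating the argument of $q$ changes $q$ and $p_q$ little in $L^2$, since $|q|$ and $p_q$ increase with $|x|$. After truncation, step approximations to $q$ converge boundedly almost everywhere, and by (2) so do the corresponding $p_q$. Likewise, odd nondecreasing step functions approximate $x$.

By (4), $v$ is nondecreasing. It is convex in $\gamma^{-2}$, hence continuous on $(0,\infty)$, and it tends to $1$ at infinity. For $q=\sigma(\alpha+\theta\zeta)$ with $0<\theta\le\alpha$, the expression in (4) equals $\alpha^2+2\theta\beta-\theta^2(1+\eta^2/\gamma^2)$. Hence $v(\gamma)>\alpha^2$. This implies $\tau_\gamma\ne0$, so $v$ increases strictly.

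As $\gamma\to0$, the pairs $(g_\gamma,\gamma\tau_\gamma)\in K_1$ have a weak limit point of the form $(c\sigma,0)$. Then $c^2\le v(0+)=c\alpha$, so $v(0+)=\alpha^2$.

Continuity of $k_\gamma$ now follows from (3). Near $0$, apply it to $k=k_0$. For $\gamma$ near $\gamma'\in(0,\infty)$, apply it to $k=(g_{\gamma'},\tau_{\gamma'}\gamma'/\gamma)$. Near $\infty$, use $\|k_\infty-k_\gamma\|^2=1-v(\gamma)$.

Thus every point of $[0,\infty]$ has a neighborhood in which one step function $q$, with $t$ given by (2), approximates $k_\gamma$ within $\delta$. Near $0$ this pair is $k_0$. Compactness and a common refinement of the partitions give (ii). ◇

**An upper bound.** Given pairs $(q_i,t_i)$ of the above parities, with $t_i$ centered and $t_i=0$ when $\gamma_i=0$, put
$$P[q,t]=n^{-1/2}\sum_i\bigl(q_i(X_i)+t_i(X_i)L_i\bigr).$$
The $2n$ summands are orthogonal. For example, consider $M(t_i(X_i)X_k\,t_j(X_j)X_l)$ with $i\ne j$, $k\ne i$, $l\ne j$. If $k\ne l$, it vanishes by changing the sign of $X_k$. If $k=l$, it vanishes because $t_i$ is centered. Hence $\|P[q,t]\|^2=n^{-1}\sum_i\|(q_i,t_i)\|^2$.

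Let $P^*$ be built from the pairs $k_{\gamma_i}$, and put $\bar v=n^{-1}\sum_iv(\gamma_i)$. Then $\|P^*\|^2=M(ZP^*)=\bar v$. Apply the first inequality in (3) to the interim pairs of an outcome $F$ and average over $i$. This gives
$$M(ZF)\le M(P^*F)\le M|P^*|. \tag{5}$$

**Finite ballots.** Fix a partition. Let $\hat X$ be the conditional mean of $X$ given its cell, let $s=\|\hat X\|\ge\alpha$, and let $\hat L_i=\sum_ja_{ij}\hat X_j$. Call a function *discrete* if it depends only on the cells of its arguments. Let $\mathcal H$ be the space of functions
$$\hat P[q,t]=n^{-1/2}\sum_i\bigl(q_i(X_i)+s^{-2}t_i(X_i)\hat L_i\bigr)$$
with discrete pairs as above, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Call $\hat P[q,t]$ *admissible* if $(q_i,t_i)\in K_{\gamma_i}$ for all $i$.

Let $F$ be odd and discrete, with interim pairs $(q_i,t_i)$. By orthogonality, $\Pi F=\hat P[q,t]$ and $M(ZF)=M(Z\,\Pi F)$. If $|F|\le1$ and $\Pi F$ is admissible, then $F$ is an outcome. To see this, take the cells as ballots; by (1), naming one's true cell is an equilibrium. Such a group uses a finite ladder of claim thresholds.

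The next lemma turns approximate equilibria into exact ones.

**Lemma 2.** *For each partition there is a constant $C$, independent of $n$ and $\Lambda$, with the following properties.*

*(i) Let $E$ be a discrete event invariant under $\mathbf x\mapsto-\mathbf x$. Let $\mathcal H'\subset\mathcal H$ be a subspace on which $M(h^2\mathbf 1_E)\ge\kappa\|h\|^2$, where $\kappa>0$. Then every $h_0\in\mathcal H'$ is the projection onto $\mathcal H'$ of an odd discrete function $H$ that vanishes outside $E$ and satisfies $|H|\le C\kappa^{-3/2}\|h_0\|$.*

*(ii) Let $F$ be odd and discrete with $|F|\le1$. If $h$ is admissible and $\|\Pi F-h\|\le\delta$, then some outcome $F'$ satisfies $M(ZF')=M(Zh)/(1+C\delta)$.*

**Proof.** We use hypercontractivity on finite product spaces [13, Ch. 10]. It states that if $h$ is a sum of functions of at most two independent coordinates each, then $(Mh^4)^{1/2}\le C\|h\|^2$, where $C$ depends only on the smallest probability of a value of a coordinate. By Hölder's inequality, for $h\in\mathcal H'$,
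$$M(|h|\mathbf 1_E)\ge\frac{\bigl(M(h^2\mathbf 1_E)\bigr)^{3/2}}{(Mh^4)^{1/2}}\ge\frac{\kappa^{3/2}}{C}\|h\|.$$
So the functional $h\mapsto\langle h_0,h\rangle$ on $\mathcal H'$ has norm at most $C\kappa^{-3/2}\|h_0\|$ with respect to $L^1(E)$. By the Hahn–Banach theorem, it is represented by a discrete $H$ on $E$ with this bound. All elements of $\mathcal H$ are odd, so $H$ may be replaced by its odd part.

For (ii), apply (i) with $E$ the whole space, $\mathcal H'=\mathcal H$ and $h_0=h-\Pi F$. Then take $F'=(F+H)/(1+C\delta)$. ◇

Let $(G_w)$ be centered jointly normal variables with $M(G_wG_{w'})=\langle w,w'\rangle$. The variables indexed by even functions are independent of those indexed by odd functions. Put $\varrho_i=(n-1)^{-1/2}\sum_ja_{ij}\in[-1,1]$.

**Lemma 3.** *Let $Y\in L^2$ be odd and let $u\in L^2$ be even and centered. Let $\Psi$ be bounded, odd in its first argument, and almost surely continuous at $(G_Y,G_u)$. Then the interim pairs of $F=\Psi(Z_Y,Z_u)$ have the form $(q^{(n)},\varrho_it^{(n)})$. For odd $w$ and even centered $w'$ in $L^2$,*
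$$\langle q^{(n)},w\rangle\to M\bigl(\Psi(G_Y,G_u)G_w\bigr),\qquad \langle t^{(n)},w'\rangle\to M\bigl(\Psi(G_Y,G_u)G_XG_{w'}\bigr).$$
*The convergence is uniform for $w$ and $w'$ in compact sets. In particular, if $F=\operatorname{sign}Z_Y$ and $Y\ne0$, then $q^{(n)}\to\omega Y/\|Y\|$ and $t^{(n)}\to0$ weakly.*

**Proof.** The form of the pairs follows from the symmetry of $F$ in its arguments. We have $\langle q^{(n)},w\rangle=M(FZ_w)$ and
$$\langle t^{(n)},w'\rangle=\frac{1}{\sqrt{n(n-1)}}\,M\Bigl(F\sum_{i\ne j}w'(X_i)X_j\Bigr)=M(FZZ_{w'})+o(1), \tag{6}$$
since $n^{-1}\sum_iw'(X_i)X_i\to0$ in $L^1$. The central limit theorem gives the limits, because $Z^2$, $Z_w^2$ and $Z_{w'}^2$ are uniformly integrable. Weak convergence is uniform on compact sets. ◇

**Proof of Theorem 1.** Put $B=Z_\sigma$. The majority rule $F=\operatorname{sign}B$, with ties decided by lot, has the admissible projection $(M|B|)B$. It is therefore an outcome. Its efficiency is $\alpha M|B|/M|Z|$, which tends to $\alpha$.

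*Part (a), sufficiency.* By Lemma 1, $\|P^*-\alpha B\|\to0$. Now apply (5).

*Part (a), necessity.* Suppose that, along a subsequence, a set $J$ of at least $\rho n$ groups has $\gamma_i\ge\gamma_*$, where $\rho,\gamma_*>0$. We improve on majority by altering it only when the vote is close.

Use the four cells cut by $0$ and $\pm\eta$. The variables $\sigma_i=\sigma(X_i)$ and $\zeta_i=\zeta(X_i)$ are independent random signs, and $\hat X_i=\sigma_i(\alpha+\beta\zeta_i)$. Fix $\varepsilon\in(0,1)$ and let $E=\{|B|\le\varepsilon\}$. For large $n$, the probability of $E$ lies between $\varepsilon/2$ and $\varepsilon$.

Let $\mathcal H'$ be the orthogonal complement of $B$ in $\mathcal H$. Its elements are
$$h=\sum_ib_i\sigma_i+\sum_ic_i\sigma_i\zeta_i+\sum_id_i\zeta_i\hat L_i,\qquad \sum_ib_i=0,$$
with $d_i=0$ when $\gamma_i=0$. They satisfy $\|h\|^2\le|b|^2+|c|^2+|d|^2$.

Condition on $E$. The $\zeta_i$ remain independent signs, independent of the $\sigma_j$. For $i\ne j$ we have $M(\sigma_i\sigma_j\mid E)=r\in[-1/(n-1),0]$, because $M(B^2\mid E)=1+(n-1)r\in[0,1]$. Split $h$ by its degree in the $\zeta_i$ into three orthogonal parts:
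$$\sum_ib_i\sigma_i,\qquad \sum_i\zeta_i\Bigl(c_i\sigma_i+\alpha d_i\sum_ja_{ij}\sigma_j\Bigr),\qquad \beta\sum_{i<j}\zeta_i\zeta_j(d_ia_{ij}\sigma_j+d_ja_{ji}\sigma_i).$$
For $n\ge3$, their conditional second moments are at least $|b|^2$, $|c|^2/2-2|d|^2$ and $\beta^2|d|^2/2$, respectively. Consequently,
$$\|h\|^2\le(3+10\beta^{-2})\,M(h^2\mid E).$$
So Lemma 2(i) applies with $\kappa$ a constant multiple of $\varepsilon$.

Let $h_0\in\mathcal H'$ be built from the pairs $\theta(\sigma\zeta,\,-\eta\zeta/\gamma_i)$ for $i\in J$ and from zero pairs otherwise. Its norm is $O(\theta)$. Hence there is $c_1>0$, independent of $n$ and $\varepsilon$, such that for $\theta=c_1\varepsilon^{3/2}$ the function $H$ of Lemma 2(i) satisfies $|H|\le1$. Define
$$F=\mathbf 1_{E^c}\operatorname{sign}B+H .$$
The first term is orthogonal to $\mathcal H'$. Therefore $\Pi F=c_0B+h_0$, where $c_0=M(FB)\ge M|B|-2\varepsilon^2$. For small $\varepsilon$ we have $\theta\le c_0$, and then $\Pi F$ is admissible by (2). So $F$ is an outcome, and
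$$M(ZF)=\alpha c_0+\beta\theta|J|/n\ \ge\ \alpha M|B|-2\varepsilon^2+c_1\beta\rho\,\varepsilon^{3/2}.$$
For a small fixed $\varepsilon$, this exceeds the gain under majority by a positive constant.

*Part (b), sufficiency.* Fix a partition and take $F=\operatorname{sign}Z_{\hat X}$. The discrete pairs form a finite-dimensional space, so Lemma 3 gives $\|\Pi F-\omega Z_{\hat X}/s\|\to0$.

Build an admissible $h$ as follows. A group with $\gamma_i\ge\Gamma$ receives $q_i=\omega\hat X/s$, with $t_i$ given by (2). Every other group receives the zero pair. Then $\limsup\|\Pi F-h\|=O(1/\Gamma)$ and $M(Zh)\to\omega s$. Apply Lemma 2(ii) and let $\Gamma\to\infty$ to get $\liminf e(\Lambda_n)\ge s$. Refining the partition makes $s$ arbitrarily close to $1$.

*Part (b), necessity.* Since $|Z|-ZF=|Z|\,|F-\operatorname{sign}Z|$, for every $\varepsilon>0$ we have
$$\|F-\operatorname{sign}Z\|^2\le\frac2\varepsilon\bigl(M|Z|-M(ZF)\bigr)+4\Pr(|Z|\le\varepsilon). \tag{7}$$
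So outcomes whose efficiency tends to $1$ satisfy $\|F-\operatorname{sign}Z\|\to0$. The set of pairs $k_\gamma$ is compact by Lemma 1. Hence (5) and Lemma 3 give
$$0\le M\bigl((P^*-Z)F\bigr)=M\bigl((P^*-Z)\operatorname{sign}Z\bigr)+o(1)=-\omega(1-\bar v)+o(1).$$
Thus $\bar v\to1$. Since $v(\Gamma)<1$, the share of groups with $\gamma_i<\Gamma$ tends to zero. ◇

**Corollary 1.** *Let $\lambda_{ij}=\lambda_n$ for all $i\ne j$. Then $e\to\alpha$ if and only if $|\lambda_n|\sqrt n\to0$, and $e\to1$ if and only if $|\lambda_n|\sqrt n\to\infty$.*

This follows from $\gamma_i=|\lambda_n|\sqrt{n-1}$.

**Remark 1.** Any fixed nonzero degree of altruism or of hostility permits asymptotically full efficiency. Competing with the *average* of the other groups, $\lambda_n=-1/(n-1)$, is too weak a motive to improve on majority in the limit. ◇

## 3. ANALYSIS OF SOCIAL DYNAMICS

We now consider lengths $\gamma_i$ between the two extremes of Theorem 1. Here the shape of the network matters, and we examine two contrasting shapes.

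### 3.1. Dispersed Concerns

Let $\|A\|$ be the operator norm of $A=(a_{ij})$. It is always at most $\sqrt n$. Call the networks *dispersed* if $\|A\|=o(\sqrt n)$. If every column of $\Lambda$ has at most $d$ nonzero entries, then $\|A\|^2\le d$ by the Cauchy–Schwarz inequality. So it suffices that each group be the concern of $o(n)$ others, uniformly over the groups.

**Theorem 2.** *For dispersed networks, with $v$ given by (4) and $v(0)=\alpha^2$,*
$$e(\Lambda_n)=\Bigl(\frac1n\sum_{i=1}^nv(\gamma_i)\Bigr)^{1/2}+o(1).$$

The proof rests on the following lemma. Its last assertion is a central limit theorem of the type proved by de Jong [14].

**Lemma 4.** *Fix a partition and let the networks be dispersed. Let $h=\hat P[q,t]$ have uniformly bounded $q_i$ and $t_i$. Let $\psi$ be an odd function that is bounded together with its first two derivatives. Then*
$$\bigl\|\Pi\psi(h)-M\psi'(h)\cdot h\bigr\|\to0 .$$
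*Moreover, $h$ is asymptotically normal with mean zero and variance $\|h\|^2$.*

**Proof.** The constants below depend on the partition, on $\psi$, and on the bound for the pairs. Put
$$\tilde t_i=t_i/s^2,\qquad N_i=\sum_ja_{ji}\tilde t_j(X_j),\qquad m_i^2=\sum_ja_{ji}^2 .$$
Write $h=h_i+W_i$, where
$$W_i=n^{-1/2}\bigl(q_i(X_i)+\tilde t_i(X_i)\hat L_i+\hat X_iN_i\bigr).$$
The variables $h_i$, $\hat L_i$ and $N_i$ do not involve $X_i$. The first two are odd and the third is even. Both $\hat L_i$ and $N_i$ are weighted sums of bounded independent centered variables. Their $L^4$ norms are therefore $O(1)$ and $O(m_i)$, respectively.

Put $\epsilon_i=(1+m_i)^2/\sqrt n$. Insert the expansion
$$\psi(h)=\psi(h_i)+\psi'(h_i)W_i+O(W_i^2)$$
into the definition of the interim pair $(q_i^\psi,t_i^\psi)$ of $\psi(h)$. The remainder contributes $O(\epsilon_i)$. The expectations of $\psi(h_i)$, $\psi'(h_i)\hat L_i$ and $\psi'(h_i)\hat L_iN_i$ vanish by oddness. Replacing $\psi'(h_i)$ by $\psi'(h)$ in the other terms costs $O(\epsilon_i)$. With $\xi=\psi'(h)$, we obtain
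$$q_i^\psi=(M\xi)\,q_i+\hat X\operatorname{Cov}(\xi,N_i)+O(\epsilon_i),\qquad t_i^\psi=(M\xi)\,t_i+\tilde t_i\operatorname{Cov}(\xi,\hat L_i^2)+O(\epsilon_i). \tag{8}$$

Since $m_i\le\|A\|$ and $\sum_im_i^2\le n$, the average of $\epsilon_i^2$ is $O((1+\|A\|^2)/n)$, which tends to zero.

For any $y\in\mathbb R^n$,
$$\operatorname{Var}\sum_iy_iN_i=O(|Ay|^2)=O(\|A\|^2|y|^2).$$
Next, $\sum_iy_i\hat L_i^2$ is a quadratic form in the $\hat X_j$ with matrix $A^{\mathsf T}\operatorname{diag}(y)A$. Its variance is at most a constant times the squared Frobenius norm of this matrix, which is at most $\|A\|^2|y|^2$.

Take for $y$ each of the two vectors of covariances in (8). By the Cauchy–Schwarz inequality, its squared length is $O(\|A\|^2)=o(n)$. This proves the first assertion.

Now take $\psi(x)=\sin\theta x$. Since $M(h\psi(h))=M(h\,\Pi\psi(h))$, the characteristic function $\chi(\theta)=M\cos\theta h$ of the symmetric variable $h$ satisfies
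$$\chi'(\theta)=-\theta\|h\|^2\chi(\theta)+o(1).$$
The error is bounded on bounded intervals. Integration gives $\chi(\theta)=\exp(-\theta^2\|h\|^2/2)+o(1)$. ◇

**Proof of Theorem 2.** Fix a small $\delta>0$. Take a partition as in Lemma 1(ii), fine enough that $\|X-\hat X/s^2\|\le\delta$. Let $h$ be the admissible function built from the approximating pairs, with $k_0$ used when $\gamma_i=0$. These pairs are discrete and bounded in $L^2$, hence uniformly bounded. By orthogonality, $\|h-P^*\|=O(\delta)$ with an absolute constant.

Lemma 4 gives $M|h|=\omega\|h\|+o(1)$. So (5) yields
$$e\le\sqrt{\bar v}+O(\delta)+o(1).$$

For the converse, take $F=\psi(h)$ with $\psi(x)=\tanh(x/\varepsilon)$. By Lemma 4, $\Pi F$ is within $o(1)$ of the admissible function $M\psi'(h)\cdot h$. Lemma 2(ii) then gives an outcome $F'$ with
$$M(ZF')=M\psi'(h)\,M(Zh)+o(1).$$
Here $M(Zh)=\bar v+O(\delta)$ and $\|h\|=\sqrt{\bar v}+O(\delta)$, with $\bar v\ge\alpha^2$. By asymptotic normality, $M\psi'(h)-\omega/\|h\|$ tends to zero as $n\to\infty$ and then $\varepsilon\to0$. Hence $e\ge\sqrt{\bar v}-O(\delta)-o(1)$. Finally, let $\delta\to0$. ◇

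**Corollary 2.** *Let $X$ be standard normal and let the groups form $n/2$ disjoint pairs. Suppose each group attaches weight $1$ or $-1$ to its partner and weight zero to all others. Then, for any choice of signs,*
$$e\to\sqrt{v(1)}>0.914,$$
*whereas the limit for egoists is $\sqrt{2/\pi}\approx0.798$.*

**Proof.** Here $\gamma_i=1$ and $\|A\|=1$. Let $q$ be $x$ truncated to $[-1,1]$. Then $p_q=q^2/2$, and
$$M(Xq)\approx0.68269,\qquad Mq^2\approx0.51606,\qquad \operatorname{Var}p_q\approx0.04082 .$$
Using the best multiple of $q$ in (4) gives
$$v(1)\ge \frac{(M(Xq))^2}{Mq^2+\operatorname{Var}p_q}>0.836 . \qquad ◇$$

**Remark 2.** A group with weight $-1$ has exactly the objective that leads to escalating claims in [1]. The procedure in the proof of Theorem 2 approximately follows the sign of $P^*$. For pairs, this means that a strong vote increases the weight of the voter's rival, or decreases the weight of its ally. Either effect is a cost to the voter, and it replaces the monetary price of [7]. ◇

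### 3.2. A Common Concern

In this subsection we assume in addition that $MX^4<\infty$, and we put $\nu^2=\operatorname{Var}(X^2)$. By (2) and the weak closedness of $K_1$,
$$(q_m,t_m)\in K_1,\quad q_m\to cx\ \text{in }L^2\quad\Longrightarrow\quad\liminf\|t_m\|\ge c\nu/2. \tag{9}$$

Apply (9) to $(g_\gamma,\gamma\tau_\gamma)$, using $\|\tau_\gamma\|^2\le1-v(\gamma)$. For the opposite bound, take $q=x$ in (4). Together these give
$$1-\sqrt{v(\gamma)}\sim\frac{\nu^2}{8\gamma^2}\qquad(\gamma\to\infty). \tag{10}$$
This is the limiting loss in a dispersed network with all $\gamma_i=\gamma$. If all groups care about the society as a whole, the loss has a different order.

**Theorem 3.** *Let $MX^4<\infty$, and let $\lambda_{ij}=\varrho\gamma/\sqrt{n-1}$ for all $i\ne j$, where $\varrho=\pm1$ and $\gamma>0$. As $\gamma\to\infty$, both $\liminf_n(1-e)$ and $\limsup_n(1-e)$ are asymptotically equivalent to*
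$$\frac{\nu}{2\gamma\sqrt{2\ln\gamma}} .$$

**Proof.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

*Construction.* Choose an odd nondecreasing step function $Y$ close to $x$ such that $p_Y$ is close to $x^2/2$ in $L^2$. This is possible by the density of step pairs in $K_1$. Put
$$b=\|p_Y-Mp_Y\|,\qquad u=\varrho\,(p_Y-Mp_Y)/b,\qquad F=\operatorname{sign}(Z_Y)\,\mathbf 1\{Z_u\le z\}.$$
By Lemma 3, the interim pairs of $F$ converge to
$$\frac{\omega}{\|Y\|}\Bigl(\Phi(z)\,Y,\ \ -\varphi(z)\langle X,Y\rangle\,\frac{p_Y-Mp_Y}{b}\Bigr).$$
By (2), this pair lies in $K_\gamma$ when $z$ solves
$$\frac{\varphi(z)}{\Phi(z)}=\frac{b}{\gamma\langle X,Y\rangle}.$$
Lemma 2(ii) then gives $\liminf_ne\ge\Phi(z)\langle X,Y\rangle/\|Y\|$. Letting $Y\to x$, we get $\liminf_ne\ge\Phi(z_\gamma)$, where $\varphi(z_\gamma)/\Phi(z_\gamma)=\nu/(2\gamma)$. As $\gamma\to\infty$,
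$$z_\gamma\sim\sqrt{2\ln\gamma},\qquad 1-\Phi(z_\gamma)\sim\frac{\varphi(z_\gamma)}{z_\gamma}\sim\frac{\nu}{2\gamma\sqrt{2\ln\gamma}} .$$

*Impossibility.* Fix $\gamma>1$ and put $\ell=\omega\liminf_n(1-e)$. Along a subsequence, choose odd functions $F$ satisfying (1) such that $V=|Z|-ZF\in[0,2|Z|]$ has $MV\to\ell$.

The average $(\bar q,\bar t)$ of the interim pairs lies in $K_\gamma$. By Bessel's inequality, its norm is at most $1$. Pass to a weak limit $(q,t)\in K_\gamma$.

Let $w$ be even and centered, with $\|w\|=1$. As in (6),
$$\langle\bar t,w\rangle=\varrho\,M(FZZ_w)+o(1)=-\varrho\,M(VZ_w)+o(1),$$
since $M(|Z|Z_w)\to0$. For any $z>0$,
$$|M(VZ_w)|\le z\,MV+2M\bigl(|Z|\,(|Z_w|-z)_+\bigr),$$
and the limit of the right-hand side is at most $z\ell+4\varphi(z)/z^2$. With $z=\sqrt{2\ln\gamma}$, we obtain
$$\gamma\|t\|\le\gamma\ell\sqrt{2\ln\gamma}+\frac{2}{\ln\gamma}. \tag{11}$$

Now let $\gamma\to\infty$. The construction shows that $\ell\to0$. We have $\langle\bar q,w\rangle=M(FZ_w)$ for odd $w$, so (7) and Lemma 3 give $q\to\omega x$ in $L^2$. Since $(q,\gamma t)\in K_1$, (9) yields $\liminf\gamma\|t\|\ge\omega\nu/2$. Combined with (11), this is the required lower bound on $\ell/\omega$. ◇

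**Remark 3.** Up to a vanishing correction, the procedure in this proof sums the declared increments but occasionally decides by lot. Among altruists, the lot is used when the declarations are unusually polarized. Among rivals, it is used when they are unusually mild. In both cases a strong declaration moves the probability of the lot in the direction the voter dislikes.

Comparison with (10) shows that dispersion cannot be dropped from Theorem 2. It also shows that, for the same large $\gamma$, caring about a few particular groups is more useful to the society than caring about all of them. ◇

## 4. CONCLUSION

We have compared social motives by the best equilibrium that any voting procedure can support, for many equal groups in a neutral symmetric environment. For arbitrary networks, the Euclidean lengths of the weight vectors decide whether majority is asymptotically optimal and whether full efficiency can be approached. For dispersed networks they determine the limiting efficiency. For a common weight and a finite fourth moment, we have found the leading term of the loss as the length grows.

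None of these results depends on whether the groups are allies or rivals. The opposition between rivalry and social interest found in [1] for two groups under unanimity thus disappears in a large society that can choose its procedure. The procedures constructed here use finitely many ballots, but they require commitment and knowledge of the network and of the environment. Biased environments, groups of unequal size, coalitional deviations, and the exact limit for general non-dispersed networks are not treated.

## REFERENCES

1. Chebotarev, P.Yu., Loginov, A.K., Tsodikova, Ya.Yu., Lezina, Z.M., and Borzenko, V.I., Voting in a Stochastic Environment: The Case of Two Groups, *Autom. Remote Control*, 2011, vol. 72.
2. Malyshev, V., Optimal Majority Threshold in a Stochastic Environment, *Group Decis. Negot.*, 2021, vol. 30.
3. Chebotarev, P. and Ivanova, A., Cooperation, Competition, and Social Dynamics in Voting on Stochastic Reforms, arXiv:2612.00058.
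4. Schmitz, P.W. and Tröger, T., The (Sub-)Optimality of the Majority Rule, *Games Econ. Behav.*, 2012, vol. 74.
5. Azrieli, Y. and Kim, S., Pareto Efficiency and Weighted Majority Rules, *Int. Econ. Rev.*, 2014, vol. 55.
6. Jackson, M.O. and Sonnenschein, H.F., Overcoming Incentive Constraints by Linking Decisions, *Econometrica*, 2007, vol. 75.
7. Lalley, S.P. and Weyl, E.G., Quadratic Voting: How Mechanism Design Can Radicalize Democracy, *AEA Papers Proc.*, 2018, vol. 108.
8. Kwiek, M., Efficient Voting with Penalties, Discussion Paper no. 1419, Univ. of Southampton, 2014.
9. Grüner, H.P. and Kiel, A., Collective Decisions with Interdependent Valuations, *Eur. Econ. Rev.*, 2004, vol. 48.
10. Kattwinkel, D., Niemeyer, A., Preusser, J., and Winter, A., Eliciting Information from Opposing Factions, arXiv:2205.10910.
11. Gopalan, P., Nisan, N., and Roughgarden, T., Public Projects, Boolean Functions and the Borders of Border's Theorem, arXiv:1504.07687.
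12. Myerson, R.B., Optimal Auction Design, *Math. Oper. Res.*, 1981, vol. 6.
13. O'Donnell, R., *Analysis of Boolean Functions*, Cambridge Univ. Press, 2014.
14. de Jong, P., A Central Limit Theorem for Generalized Quadratic Forms, *Probab. Theory Related Fields*, 1987, vol. 75.
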